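\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{E\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\glin}{\gamma_{\rm lin}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\mathrm{d}}
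\DeclareMathOperator{\Tr}{Tr}

\title{Almost sure linear convergence of evolution strategies\\ on multimodal functions from any initial condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolution strategies are often run on functions with many local minima.
Gissler recently proved that, on such functions, the $(\mu/\mu_w,\lambda)$-ES with step-size adaptation converges linearly with high probability if it starts near a nondegenerate minimum with a small step size.
We make this result global and almost sure.
Consider a $C^2$ Morse function that behaves at infinity like a power of a smooth norm, for instance the Rastrigin function.
From every initial mean and step size, the algorithm converges with probability one to a local minimum, at exactly the rate of the quadratic model of that minimum.
The learning rate must be small and the damping large, as in the local result, but our thresholds do not depend on the objective function.
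Some degenerate and nonsmooth minima are also covered.
The proof shows that a point attracts or repels the algorithm according to the sign of the rate of its homogeneous model, and that every nondegenerate saddle point repels, however weak its negative curvature.
\end{abstract}

\tableofcontents

\section{Introduction}

Evolution strategies (ES) \cite{Rec73,HO01} minimize a function $f\colon\R^d\to\R$ by ranking Gaussian samples and using the ranks to update the mean $m_t$ and the step size $\sigma_t$ of the sampling distribution.
The variants in common use are non-elitist: the new mean is an average of good samples, and it is accepted even when it is worse than the old one.

Most proofs of linear convergence concern unimodal functions.
Drift analysis covers the elitist $(1+1)$-ES on smooth strongly convex functions and beyond \cite{AAGM22,MFSA24}.
The Markov-chain method of \cite{AH16} gives the existence of a rate for the non-elitist $(\mu/\mu_w,\lambda)$-ES on smooth scaling-invariant functions \cite{TAH23}, and the convergence of CMA-ES on ellipsoids \cite{Gis24}.

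Gissler \cite[Theorem 2.3]{Gis26} extended this theory to multimodal functions.
Let $x^*$ be a local minimum near which the Hessian is positive definite and Lipschitz.
Take a learning rate $c_m\le\bar c$ and a damping $d_\sigma\ge\bar d/c_m$, where $\bar c$ and $\bar d$ depend on $\nabla^2f(x^*)$.
If $\abs{m_0-x^*}$ and $\sigma_0$ are small enough, then the $(\mu/\mu_w,\lambda)$-ES converges to $x^*$ at the rate of its quadratic model with probability at least $1-\varepsilon$.
This theorem does not describe the remaining runs, nor those that start elsewhere.
Since $f(m_t)$ is not monotone, such a run might wander between basins forever, stall on a slope, collapse on a saddle point or diverge.

\paragraph{Contributions}
We show that these behaviours have probability zero.
Let $f$ be a $C^2$ Morse function, meaning that its Hessian is invertible at every critical point, and suppose that its gradient is asymptotic at infinity to that of a power of a smooth norm.
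Theorem~\ref{thm:es} states that, for \emph{every} $(m_0,\sigma_0)$, \emph{almost surely} there is a local minimum $X^*$ such that
\[
\lim_{t\to\infty}\frac1t\log\abs{m_t-X^*}=\lim_{t\to\infty}\frac1t\log\sigma_t=-\CR(q_{X^*})<0\enspace,
\]
where $q_{X^*}$ is the quadratic model of $f$ at $X^*$.
The limit has to be random, because each local minimum is reached with positive probability.
The condition on the parameters has the same form as in \cite{Gis26}, but $\bar c$ and $\bar d$ depend only on the dimension, the population size and the weights.
One setting thus works for all these functions in a given dimension.
Minima such as those of $\sum_ix_i^4$ or of the Euclidean norm are allowed too.

There are two ingredients.
Theorems~\ref{thm:local} and~\ref{thm:global}, which hold for all $c_m$ and $d_\sigma$, reduce the long-run behaviour to the signs of the rates of homogeneous models.
They contain the local theorem of \cite{Gis26} and remove its Lipschitz condition.
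Theorem~\ref{thm:sign} then determines the signs.
Its main part is the geometric divergence of the algorithm on every nondegenerate quadratic saddle.
Arbitrarily weak negative curvature is the difficult case, since selection in the other directions then shrinks the step size as it would near a minimum.

\paragraph{Related works on global convergence and persistence}
For the $(1+1)$-ES on nonconvex functions, stationarity along a subsequence is proven in \cite{Gla20} and, with complexity bounds, in \cite{He26}.
A similar guarantee holds for ES modified by a sufficient decrease test \cite{DGV15}.
Glasmachers \cite{Gla21} shows that the $(1+1)$-ES passes exactly quadratic saddles, and notes that his argument does not readily apply to non-elitist algorithms.
That step-size growth on linear functions prevents convergence to regular points goes back at least to \cite{ANOK10}.
For a deterministic flow that models an ES, \cite{AAH12} proves the local stability of nondegenerate minima with a potential of the form $\abs m^2+K\sigma^2$, which we reuse.
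We know of no earlier result giving almost sure linear convergence of a non-elitist ES on multimodal functions from every initial condition.

The comparison of rankings on $f$ and on a local model is taken from \cite{Gis26}.
We compare one step at a time, instead of coupling whole trajectories, so that no summable error bound is needed.
The way we then turn an average rate into attraction or repulsion, and combine it with accessibility, follows the average Lyapunov function method for stochastic persistence and extinction \cite{Ben18,FS24}.
We prove the statements of this type that we use.

\paragraph{Scope and limitations}
We study the algorithm of \cite{Gis26}, which has neither cumulation nor covariance matrix adaptation.
The constants $\bar c$ and $\bar d$ are not explicit, and we do not settle the signs of the rates for default parameters.
The result is asymptotic: it does not bound the time spent before the final basin is entered.

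\paragraph{Organization of the paper}
Section~\ref{sec:algo} presents the algorithm, the models and the main theorem.
Section~\ref{sec:general} states the two results valid for all $c_m$ and $d_\sigma$.
Section~\ref{sec:chain} constructs the rate of a model, Sections~\ref{sec:prooflocal} and~\ref{sec:proofglobal} prove the convergence theorems, and Section~\ref{sec:sign} establishes the signs.

\paragraph{Notation}
We write $\abs\cdot$ for the Euclidean norm and $\Xs:=\R^d\times(0,\infty)$ for the state space.
The vector $U$ is standard normal in $\R^d$, and $\bU=(U^1,\dots,U^\lambda)\in\R^{d\lambda}$ consists of independent copies of $U$.
The history up to iteration $t$ is $\Fcal_t$.
If $\Theta$ is a function of the state, $\Theta_t$ is its value at time $t$, $\Theta^+$ is its value after one iteration from a given state, and $\Delta\Theta:=\Theta^+-\Theta$.
The drift $\E\Delta\Theta$ is thus a function of the given state.
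For a measure $\pi$, we set $\pi(h):=\int h\,\dd\pi$.
The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

\section{Global convergence of the $(\mu/\mu_w,\lambda)$-ES}\label{sec:algo}

\subsection{Description of the algorithm}

The parameters are integers $\lambda\ge2$ and $1\le\mu\le\lambda$, positive weights $w=(w_1,\dots,w_\mu)$ with sum one, and $c_m,d_\sigma>0$.
For a measurable $\varphi\colon\R^d\to\R$, order the samples so that $\varphi(U^{1:\lambda})\le\dots\le\varphi(U^{\lambda:\lambda})$, using the indices to break ties, and put
\[
Y[\varphi]:=\sum_{i=1}^\mu w_iU^{i:\lambda}\enspace.
\]
Let $f$ be measurable and $(m_0,\sigma_0)\in\Xs$.
At iteration $t$, the algorithm draws a fresh copy $\bU_{t+1}$ of $\bU$, computes from it the step $Y_{t+1}:=Y[f(m_t+\sigma_t\,\cdot)]$, and sets
\begin{equation}\label{eq:es}
m_{t+1}=m_t+c_m\sigma_tY_{t+1},\qquad\sigma_{t+1}=\sigma_t\Gamma(Y_{t+1}),\qquad
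\Gamma(y):=\exp\Big(\frac1{2d_\sigma}\Big(\frac{\abs y^2}{d\abs w^2}-1\Big)\Big)\enspace.
\end{equation}
Whatever $\varphi$ is, $Y=Y[\varphi]$ is a convex combination of the samples, and it equals one of $\lambda!$ fixed random vectors with law $\mathcal N(0,\abs w^2I_d)$.
Hence, for every ball $B$,
\begin{equation}\label{eq:step}
\abs Y\le\abs\bU,\qquad\Prob(Y\in B)\ge\Prob(U\in B)^\lambda,\qquad Y\text{ has a density bounded by }\lambda!\,\abs w^{-d}\enspace.
\end{equation}

Let $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$ be standard normal order statistics.
For all nonzero linear functions $\varphi$, the expectation $\E\log\Gamma(Y[\varphi])$ takes the same value $\glin$.
As in \cite{TAH23,Gis26}, we assume \emph{throughout the paper} that
\begin{equation}\label{eq:lin}
\glin=\frac1{2d_\sigma d\abs w^2}\Big(\E\Big[\Big(\sum_{i=1}^\mu w_i\mathcal N_{i:\lambda}\Big)^2\Big]-\abs w^2\Big)>0\enspace.
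\end{equation}
This is a condition on $\lambda$ and $w$ only.

\subsection{Homogeneous models and their convergence rates}

A \emph{model} of degree $p>0$ is a function $q\colon\R^d\to\R$ that satisfies $q(sx)=s^pq(x)$ for all $s>0$ and all $x$, and is $C^1$ with nonzero gradient on $\R^d\setminus\{0\}$.
A model is continuous and its level sets are Lebesgue-null.
Nonzero linear functions are models, and so is $q_H(x):=\frac12x^\top Hx$ for $H$ symmetric and invertible.
A \emph{norm model} is a function $\norm\cdot^p$, where $\norm\cdot$ is any norm that is $C^1$ away from the origin.
Examples are $\sum_ix_i^4$ and $q_H$ with $H\succ0$.

On a model $q$, the normalized process $z_t=m_t/\sigma_t$ is a Markov chain, whose transition is
\begin{equation}\label{eq:chain}
z^+=\frac{z+c_mY_z}{\Gamma(Y_z)},\qquad Y_z:=Y[q(z+\cdot)]\enspace.
\end{equation}
Let $P$ be its kernel and $\gamma(z):=\E\log\Gamma(Y_z)$.
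The next statement is known for $C^1$ scaling-invariant functions with a unique minimizer \cite{TAH23}.
We need it for saddles as well.

\begin{proposition}\label{prop:inv}
For every model $q$, the kernel $P$ has exactly one invariant probability $\pi$.
\end{proposition}

The \emph{convergence rate} of the model is
\[
\CR(q):=-\pi(\gamma)\enspace.
\]
For $q_H$ with $H\succ0$ it is the rate considered in \cite{Gis26}.
For a linear model it is $-\glin<0$.

\begin{theorem}[Signs of the convergence rates]\label{thm:sign}
Assume $w_1\ge\dots\ge w_\mu$.
There are $\bar c>0$ and $\bar d<\infty$, depending only on $(d,\lambda,w)$, such that for $c_m\le\bar c$ and $c_md_\sigma\ge\bar d$:
\begin{enumerate}
\item[(i)] $\CR(q)>0$ for every norm model $q$;
\item[(ii)] $\CR(q_H)<0$ for every invertible symmetric $H$ with a negative eigenvalue.
\end{enumerate}
\end{theorem}

\subsection{Assumptions and main result}

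We say that $f$ \emph{has the model $q$ at $a\in\R^d$} if $f$ is continuous at $a$, is $C^1$ on a punctured neighbourhood of $a$, and
\begin{equation}\label{eq:model}
\nabla f(a+x)=\nabla q(x)+o(\abs x^{p-1})\qquad\text{as }x\to0\enspace.
\end{equation}
It \emph{has the model $q$ at infinity} if it is $C^1$ outside a ball and $\nabla f(x)=\nabla q(x)+o(\abs x^{p-1})$ as $\abs x\to\infty$.
Integration along rays gives, respectively,
\begin{equation}\label{eq:values}
f(a+x)=f(a)+q(x)+o(\abs x^p)\qquad\text{and}\qquad f(x)=q(x)+o(\abs x^p)\enspace.
\end{equation}
In particular the model at $a$ is unique when it exists, and we denote it by $q_a$.

\begin{assumption}\label{ass:f}
At every point of $\R^d$, the function $f$ has a model which is either linear, or a norm model, or of the form $q_H$ with $H$ invertible.
\end{assumption}

Every $C^2$ Morse function satisfies \ref{ass:f}, with $q_a(x)=\nabla f(a)^\top x$ at regular points and $q_a(x)=\frac12x^\top\nabla^2f(a)x$ at critical points.

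\begin{assumption}\label{ass:inf}
The function $f$ has a norm model at infinity.
\end{assumption}

\begin{assumption}\label{ass:par}
We have $w_1\ge\dots\ge w_\mu$, $c_m\le\bar c$ and $c_md_\sigma\ge\bar d$, with the constants of Theorem~\ref{thm:sign}.
\end{assumption}

\begin{theorem}[Almost sure linear convergence from any initial condition]\label{thm:es}
Assume \ref{ass:f}--\ref{ass:par} and let $(m_0,\sigma_0)\in\Xs$ be arbitrary.
Almost surely, $m_t$ converges to a local minimum $X^*$ of $f$, and
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\frac1t\log\abs{m_t-X^*}=\lim_{t\to\infty}\frac1t\log\sigma_t=-\CR(q_{X^*})<0\enspace.
\end{equation}
Every local minimum $x^*$ is the limit with positive probability.
This probability is at least $1-C(\abs{m_0-x^*}+\sigma_0)^\theta$, where $C$ and $\theta>0$ do not depend on $(m_0,\sigma_0)$.

If \ref{ass:inf} is replaced by the existence of a local minimum, the statements on $x^*$ remain true, and almost surely either \eqref{eq:main} holds for a local minimum $X^*$ or $\abs{m_t}+\sigma_t\to\infty$.
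\end{theorem}

Since only ranks are used, the theorem extends to strictly increasing transformations of $f$.
Assumption \ref{ass:f} is generic.
Indeed, if $f$ is $C^2$ and satisfies \ref{ass:inf} with $p>1$, then by Sard's theorem $x\mapsto f(x)-v^\top x$ satisfies \ref{ass:f} and \ref{ass:inf} for almost every $v$.
Both assumptions hold for the Rastrigin function $10d+\sum_i(x_i^2-10\cos2\pi x_i)$ used in the experiments of \cite{Gis26}.\footnote{Its gradient is $2x+O(1)$. A degenerate critical point would have a coordinate $s$ with $\sin2\pi s=-s/(10\pi)$ and $\cos2\pi s=-1/(20\pi^2)$. These equations force $31.41<\abs s<31.42$, where $\cos2\pi s<-0.8$.}

\section{Convergence for arbitrary learning rate and damping}\label{sec:general}

In this section $f$ is any measurable function, and \eqref{eq:lin} is the only condition on the parameters.

\subsection{Attracting and repelling points}

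For $a\in\R^d$, define on $\Xs$
\[
z:=\frac{m-a}\sigma,\qquad\rho:=\sqrt{\abs{m-a}^2+\sigma^2}\enspace.
\]
Let $\Ecal_a:=\{\rho_t\to0\}$, and call the sets $\{\rho\le r\}$ with $0<r\le1$ the \emph{neighbourhoods of $a$} in $\Xs$.
For $a=\infty$, read $m$ in place of $m-a$ in all formulas, let $\Ecal_\infty:=\{\rho_t\to\infty\}$, and take the sets $\{\rho\ge1/r\}$ as neighbourhoods.
A point $a\in\R^d$ at which $f$ has a model is \emph{attracting} if $\CR(q_a)>0$ and \emph{repelling} if $\CR(q_a)<0$.

\begin{theorem}\label{thm:local}
Suppose that $f$ has the model $q$ at $a\in\R^d\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] For every initial condition, almost surely on $\Ecal_a$,
\[
\lim_{t\to\infty}\frac1t\log\rho_t=\lim_{t\to\infty}\frac1t\log\sigma_t=\lim_{t\to\infty}\frac1t\log\abs{m_t-a}=-\CR(q)\enspace.
\]
\item[(ii)] If $a\in\R^d$ is attracting, there are $\theta>0$ and $C<\infty$ such that $\Prob(\Ecal_a^c)\le C\rho_0^\theta$ for every initial condition.
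\item[(iii)] If $a\in\R^d$ is repelling, there is a compact subset of $\Xs$ that is reached with probability at least $1/2$ from every state in some neighbourhood of $a$.
\end{enumerate}
\end{theorem}

Under the hypotheses of \cite[Theorem 2.3]{Gis26}, the minimum $x^*$ is attracting by \cite[Theorem 2.2]{Gis26}.
Parts (i) and (ii) therefore recover that theorem, on its whole range of parameters.

\subsection{Long-run behaviour}

A single attracting point is enough to make every compact subset of $\Xs$ transient, whatever $f$ is elsewhere.

\begin{theorem}\label{thm:global}
Suppose that $f$ has at least one attracting point.
\begin{enumerate}
\item[(i)] For each attracting $a$, the probability $\Prob(\Ecal_a)$ is bounded away from zero when $(m_0,\sigma_0)$ ranges over a compact subset of $\Xs$.
In particular there are at most countably many attracting points.
\item[(ii)] For every initial condition, almost surely, either $\Ecal_a$ occurs for some attracting $a$, or all cluster points of $(m_t,\sigma_t)$ in $\R^d\times[0,\infty)$ have the form $(x,0)$ with $x$ neither attracting nor repelling.
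\end{enumerate}
\end{theorem}

\begin{remark}
If there is a second attracting point, the power law in Theorem~\ref{thm:local}(ii) is optimal up to its exponent.
Start from $m_0=a$ and $\sigma_0<1$, and fix a ball on which $\Gamma\ge2$.
By \eqref{eq:step}, there is $\theta'>0$ such that, with probability at least $\kappa\sigma_0^{\theta'}$, all steps fall in this ball until $\sigma_t\ge1$.
The state then lies in a fixed compact set, so Theorem~\ref{thm:global}(i) gives $\Prob(\Ecal_a^c)\ge\kappa\sigma_0^{\theta'}$.
\end{remark}

\section{Proof of Proposition~\ref{prop:inv}}\label{sec:chain}

\subsection{Stability of the ranking}

We use the following observation repeatedly.
If $\varphi$ has null level sets, the values $\varphi(U^i)$ are almost surely distinct, and therefore
\begin{equation}\label{eq:rank}
\varphi_n\to\varphi\ \text{ almost everywhere}\quad\Longrightarrow\quad\Prob\big(Y[\varphi_n]\ne Y[\varphi]\big)\to0\enspace.
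\end{equation}
Since all steps are bounded by $\abs\bU$, their moments converge too.

\begin{lemma}\label{lem:rank}
Let $q$ be a model.
\begin{enumerate}
\item[(i)] We have $\Prob(Y_{z'}\ne Y_z)\to0$ as $z'\to z$, and $\gamma(z)\to\glin$ as $\abs z\to\infty$.
\item[(ii)] If $f$ has the model $q$ at $a\in\R^d\cup\{\infty\}$, then for every $\delta>0$ there is a neighbourhood of $a$ on which $\Prob(Y[f(m+\sigma\,\cdot)]\ne Y_z)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from \eqref{eq:rank}.
For the second it suffices to consider sequences with $\abs{z_n}\to\infty$ and $z_n/\abs{z_n}\to v$.
Then, for each $u$,
\begin{equation}\label{eq:far}
\frac{q(z_n+u)-q(z_n)}{\abs{z_n}^{p-1}}=\int_0^1\nabla q\Big(\frac{z_n+su}{\abs{z_n}}\Big)^\top u\,\dd s\longrightarrow\nabla q(v)^\top u\enspace.
\end{equation}
The limit is a nonzero linear function, so \eqref{eq:rank} applies.

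(ii) Take states with $\rho_n\to0$, or $\rho_n\to\infty$ if $a=\infty$.
It is enough to show that the probability tends to zero along a subsequence, so we may assume that one of two cases holds.

If $z_n\to z\in\R^d$, then $\sigma_n$ is of the order of $\rho_n$.
By \eqref{eq:values}, both $\sigma_n^{-p}(f(m_n+\sigma_nu)-f(a))$ and $q(z_n+u)$ tend to $q(z+u)$ for $u\ne-z$, where $f(a)$ is omitted if $a=\infty$.

If $\abs{z_n}\to\infty$ and $z_n/\abs{z_n}\to v$, then $\abs{m_n-a}/\rho_n\to1$.
By \eqref{eq:model} or its analogue at infinity,
\[
\frac{f(m_n+\sigma_nu)-f(m_n)}{\sigma_n\abs{m_n-a}^{p-1}}=\int_0^1\frac{\nabla f(m_n+s\sigma_nu)^\top u}{\abs{m_n-a}^{p-1}}\,\dd s\longrightarrow\nabla q(v)^\top u\enspace,
\]
which is also the limit in \eqref{eq:far}.
In each case we conclude by applying \eqref{eq:rank} to both sequences.
\end{proof}

\subsection{The compactified chain}

Extend $P$ to the one-point compactification $\Zs:=\R^d\cup\{\infty\}$ by making $\infty$ absorbing.
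By Lemma~\ref{lem:rank}(i), the bound $\abs{Y_z}\le\abs\bU$ and dominated convergence, $P$ preserves continuous functions on $\Zs$.
Consequently, for any points $x_n\in\Zs$, every weak limit of the measures $\frac1n\sum_{k<n}P^k(x_n,\cdot)$ is invariant.

Let $\ell(z):=\frac12\log(1+\abs z^2)$, so that $\log\rho=\log\sigma+\ell(z)$.
This function is $1$-Lipschitz and satisfies $\abs{\ell(sz)-\ell(z)}\le\abs{\log s}$.
Hence, on any objective function,
\begin{equation}\label{eq:incr}
\abs{\Delta\log\sigma}+\abs{\Delta\ell}\le C(1+\abs\bU^2)\enspace.
\end{equation}
For fixed $\bU$, we have $\Delta\ell+\Delta\log\sigma\to0$ as $\abs z\to\infty$.
Thus $\gamma$ and $\Lambda:=P\ell-\ell$ extend continuously to $\Zs$, with
\begin{equation}\label{eq:infty}
\gamma(\infty)=\glin,\qquad\Lambda(\infty)=-\glin\enspace.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
\emph{Existence.}
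Let $\nu$ be a weak limit point on $\Zs$ of $\frac1n\sum_{k<n}P^k(0,\cdot)$.
The integral of $\Lambda$ against this average is $P^n\ell(0)/n\ge0$.
Hence $\nu(\Lambda)\ge0$, and $\nu(\R^d)>0$ by \eqref{eq:infty}.
The restriction of $\nu$ to $\R^d$, once normalized, is an invariant probability.

\emph{Uniqueness.}
Put $T_z(y):=(z+c_my)/\Gamma(y)$.
Since $T_z(-z/c_m)=0$, \eqref{eq:step} shows that $P(z,\cdot)$ charges every ball around $0$.
So does every invariant probability on $\R^d$.

The map $(z,y)\mapsto(z,T_z(y))$ is a diffeomorphism near $(0,0)$.
Fix a small ball $B$ around $0$ and let $\nu_z:=\Prob(Y_z\in B,\ T_z(Y_z)\in\cdot\,)\le P(z,\cdot)$.
Then $\nu_0\ne0$, and $\nu_z\to\nu_0$ in total variation as $z\to0$.
To see the latter, replace $Y_z$ by $Y_0$ using Lemma~\ref{lem:rank}(i), approximate the density of $Y_0$ in $L^1(B)$ by a continuous function with compact support, and change variables.

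If there were two distinct invariant probabilities, the normalized positive and negative parts of their difference would be invariant probabilities $\pi_1,\pi_2$ with $\pi_1(A)=\pi_2(A^c)=1$ for some $A$.
Then $\nu_z(A^c)=0$ for $\pi_1$-almost all $z$, and $\nu_z(A)=0$ for $\pi_2$-almost all $z$.
Points of both kinds exist arbitrarily near $0$.
This gives $\nu_0=0$, a contradiction.
\end{proof}

Write $\E_\pi$ for the expectation over one step of \eqref{eq:chain} with $z\sim\pi$.
For a measurable $h\colon\R^d\to\R$,
\begin{equation}\label{eq:stat}
\E_\pi\abs{\Delta h}<\infty\quad\Longrightarrow\quad\E_\pi\Delta h=0\enspace.
\end{equation}
This is clear for bounded $h$.
The general case follows by dominated convergence, because truncating $h$ does not increase $\abs{\Delta h}$.

\section{Proof of Theorem~\ref{thm:local}}\label{sec:prooflocal}

Write $\CR=\CR(q)$ and $\alpha:=\CR/\glin$.
In this section constants may depend on $f$, $a$ and the parameters, and drifts refer to the algorithm on $f$.

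\subsection{A potential with almost constant drift}

\begin{lemma}\label{lem:psi}
For every $\delta>0$ there are a bounded continuous $h\colon\R^d\to\R$, a neighbourhood $\Ns$ of $a$ and $R<\infty$ such that
\[
\Psi:=\log\rho+\alpha\ell(z)+h(z)
\]
satisfies $\abs{\E\Delta\Psi+\CR}\le\delta$ on $\Ns$, and
\begin{equation}\label{eq:largez}
\E\Delta\log\sigma\ge\glin/2\quad\text{and}\quad\E\Delta\ell\le0\qquad\text{on }\Ns\cap\{\abs z\ge R\}\enspace.
\end{equation}
Moreover $\abs{\Delta\Psi}\le C(1+\abs\bU^2)$ everywhere.
\end{lemma}

\begin{proof}
Let $\chi:=\gamma+(1+\alpha)\Lambda+\CR$, a continuous function on $\Zs$.
We have $\pi(\chi)=0$ by \eqref{eq:stat}, and $\chi(\infty)=0$ by \eqref{eq:infty} and the choice of $\alpha$.
Every invariant probability on $\Zs$ is a mixture of $\pi$ and the point mass at $\infty$, so it gives $\chi$ the integral zero.
It follows, by a classical argument \cite{Oxt52}, that $\chi_n:=\frac1n\sum_{k<n}P^k\chi$ tends to zero uniformly.
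Indeed, otherwise a weak limit point of some sequence $\frac1n\sum_{k<n}P^k(x_n,\cdot)$ would give $\chi$ a nonzero integral.

Choose $n$ with $\abs{\chi_n}\le\delta/2$ and set $h:=\frac1n\sum_{k<n}\sum_{j<k}P^j\chi$, so that $Ph-h=\chi_n-\chi$.
For the algorithm on the model, the drift of $\Psi=\log\sigma+(1+\alpha)\ell+h$ is
\[
\gamma+(1+\alpha)\Lambda+Ph-h=\chi_n-\CR\enspace.
\]
The bound on $\abs{\Delta\Psi}$ follows from \eqref{eq:incr} and holds on both $f$ and the model.
By Lemma~\ref{lem:rank}(ii) and the Cauchy--Schwarz inequality, the drifts of $\Psi$, $\log\sigma$ and $\ell$ on $f$ are uniformly as close as we wish to those on the model when $\Ns$ is small enough.
With \eqref{eq:infty}, this proves the lemma.
\end{proof}

For $\Theta=\Psi$ or $\Theta=\ell$, the martingale $M_t^\Theta:=\sum_{k<t}(\Theta_{k+1}-\E[\Theta_{k+1}\mid\Fcal_k])$ has increments bounded in $L^2$.
The strong law for martingales gives
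\begin{equation}\label{eq:mart}
\max_{s\le t}\abs{M_s^\Theta}=o(t)\qquad\text{almost surely}\enspace.
\end{equation}
We also record that
\begin{equation}\label{eq:zeta}
\rho^+\le\rho+\sigma\zeta,\qquad\text{where }\zeta:=c_m\abs\bU+\exp\Big(\frac{\abs\bU^2}{2d_\sigma d\abs w^2}\Big)\enspace.
\end{equation}
Below, $\theta\in(0,1)$ is always small enough that $\E\zeta^\theta<\infty$.

\subsection{The rate}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
Fix $\delta$ and apply Lemma~\ref{lem:psi}.
On $\Ecal_a$, the state stays in $\Ns$ from some finite time $T$ on.
By \eqref{eq:mart}, $\limsup_t\abs{\Psi_t/t+\CR}\le\delta$.

For $t\ge T$, let $s$ be the last time in $[T,t]$ with $\abs{z_s}<R$, or $s=T$ if there is none.
By \eqref{eq:incr} and \eqref{eq:largez},
\[
0\le\ell(z_t)\le\ell(z_T)+C+M_t^\ell-M_s^\ell=o(t)\enspace.
\]
Since $\delta$ is arbitrary, the limits for $\rho_t$ and $\sigma_t$ follow.

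Finally, the density bound in \eqref{eq:step} gives $\Prob(\abs{m_{t+1}-a}\le\sigma_tt^{-2}\mid\Fcal_t)\le Ct^{-2}$.
By the Borel--Cantelli lemma, $\sigma_tt^{-2}\le\abs{m_{t+1}-a}\le\rho_{t+1}$ for all large $t$, which gives the third limit.
\end{proof}

\subsection{Attraction}

When $\alpha>0$, the potential $\Psi$ is large if $\sigma$ is much smaller than $\abs{m-a}$.
We cap it by a second potential to obtain a bound that depends on $\rho_0$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
Apply Lemma~\ref{lem:psi} with $\delta=\CR/2$, and write $\Ns=\{\rho\le r\}$.
For small $\theta$ we have $\E e^{\theta\Delta\Psi}\le1-\theta\CR/2+C\theta^2\le1$ on $\Ns$.
Thus $e^{\theta\Psi}$ has nonpositive drift on $\Ns$.

Let $W:=2\rho^\theta-\sigma^\theta$, which lies between $\rho^\theta$ and $2\rho^\theta$.
By \eqref{eq:largez}, \eqref{eq:zeta} and $\Gamma^\theta\ge1+\theta\log\Gamma$, on $\Ns\cap\{\abs z\ge R\}$,
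\[
\sigma^{-\theta}\,\E\Delta W\le2\,\E\big[(\rho/\sigma+\zeta)^\theta-(\rho/\sigma)^\theta\big]-\theta\glin/2\enspace.
\]
The integrand is at most $\zeta^\theta$ and tends to zero as $\abs z\to\infty$.
After enlarging $R$, we therefore have $\E\Delta W\le0$ on this set.

Choose $A$ such that $e^{\theta\Psi}\le AW$ when $\abs z\le R$, and put $V:=\min(e^{\theta\Psi},AW)$.
At each state of $\Ns$ the minimum is attained by a function whose drift at that state is nonpositive.
Hence $\E\Delta V\le0$ on $\Ns$.
Since $\alpha>0$, we also have $\kappa\rho^\theta\le V\le2A\rho^\theta$.
The maximal inequality for $V_t$, stopped when the state leaves $\Ns$, bounds the probability of ever leaving $\Ns$ by $C\rho_0^\theta$.
If the state never leaves $\Ns$, then $\Psi_t\to-\infty$ almost surely by \eqref{eq:mart}, and so $\rho_t\to0$.
\end{proof}

\subsection{Repulsion}

\begin{proof}[Proof of Theorem~\ref{thm:local}(iii)]
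Apply Lemma~\ref{lem:psi} with $\delta=\abs\CR/2$, so that $\E\Delta\Psi\ge\delta$ on $\Ns=\{\rho\le r\}$.
On $\Ns$, both $\log\rho$ and $\alpha\ell$ are nonpositive, and $\alpha<0$.
Since $\log\sigma=\log\rho-\ell$, this has two consequences.
First, $\Ns\cap\{\Psi\ge-L\}$ is a compact subset of $\Xs$ for every $L$.
Second, $\log\sigma\le s\Psi+C$ on $\Ns$, with $s:=\min(1,1/\abs\alpha)$.

Let $\tau:=\inf\{t:\rho_t>r\text{ or }\Psi_t\ge-L\}$, which is almost surely finite by \eqref{eq:mart}.
It suffices to find $L$ such that $\Prob(\rho_\tau>r)\le1/2$ whenever $\rho_0\le r/2$.
Choose $A$ with $\E\min(\Delta\Psi,A)\ge\delta/2$ on $\Ns$, and let $W:=\exp(\theta s\min(\Psi,A-L))$.
On $\Ns\cap\{\Psi<-L\}$,
\[
W^+\ge W\big(1+\theta s\min(\Delta\Psi,A)\big),\qquad\text{hence}\qquad\E\Delta W\ge\frac{\theta s\delta}2e^{\theta s\Psi}\ge\kappa\sigma^\theta\enspace,
\]
with $\kappa$ independent of $L$.
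Summing up to $\tau$ and using $0\le W\le e^{\theta s(A-L)}$, we get $\E\sum_{t<\tau}\sigma_t^\theta\le Ce^{-\theta sL}$.
By \eqref{eq:zeta}, the subadditivity of $x\mapsto x^\theta$ and Markov's inequality, for $\rho_0\le r/2$,
\[
\Prob(\rho_\tau>r)\le(2/r)^\theta\,\E[\zeta^\theta]\ \E\sum_{t<\tau}\sigma_t^\theta\le Ce^{-\theta sL}\enspace.
\]
This is at most $1/2$ for large $L$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:global} and~\ref{thm:es}}\label{sec:proofglobal}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
For an attracting $a$, let $p_a(m,\sigma)$ be the probability of $\Ecal_a$ from the initial state $(m,\sigma)$.
By Theorem~\ref{thm:local}(ii), $p_a\ge1/2$ on some neighbourhood $\{\rho\le r\}$ of $a$.

(i) Let $(m_0,\sigma_0)$ range over a compact subset of $\Xs$.
Consider the prescribed steps $y_1=(a-m_0)/(c_m\sigma_0)$ and $y_2=\dots=y_n=0$.
The first is bounded and moves the mean to $a$.
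Each of the others multiplies the step size by $e^{-1/(2d_\sigma)}$.
For some $n$ that does not depend on $(m_0,\sigma_0)$, they lead to $\rho_n\le r/2$.
By uniform continuity there is $\delta>0$, also independent of $(m_0,\sigma_0)$, such that $\rho_n\le r$ whenever $\abs{Y_k-y_k}\le\delta$ for all $k\le n$.
By \eqref{eq:step}, the probability of this event is bounded away from zero, and then so is $p_a$.
As the events $\Ecal_a$ are disjoint, the attracting points form a countable set.

(ii) By the Markov property and L\'evy's zero--one law, almost surely
\[
p_a(m_t,\sigma_t)=\Prob(\Ecal_a\mid\Fcal_t)\longrightarrow\ind_{\Ecal_a}\qquad\text{for all attracting }a\enspace.
\]
Take a trajectory with this property for which none of these events occurs, so that $p_a(m_t,\sigma_t)\to0$ for every attracting $a$.
Since $p_a\ge1/2$ near $a$, the trajectory does not cluster at $(a,0)$.

Now fix one attracting $a$.
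By (i), $p_a$ is bounded away from zero near each point of $\Xs$.
By (i), Theorem~\ref{thm:local}(iii) and the strong Markov property, it is also bounded away from zero on a neighbourhood of each repelling point $x$.
Hence the trajectory clusters neither in $\Xs$ nor at such a point $(x,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:es}]
By \ref{ass:f} and \eqref{eq:values}, the local minima of $f$ are exactly the points with a norm model.
They are attracting by Theorem~\ref{thm:sign}(i).
Every other point is repelling, by \eqref{eq:lin} or by Theorem~\ref{thm:sign}(ii).

Suppose that a local minimum exists.
By Theorem~\ref{thm:global}(ii), almost surely either $\Ecal_{x^*}$ occurs for one of the countably many local minima, or there is no cluster point in $\R^d\times[0,\infty)$.
In the first case Theorem~\ref{thm:local}(i) gives \eqref{eq:main}.
The second case is the event $\Ecal_\infty$.
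The two statements on the probability of converging to $x^*$ are Theorems~\ref{thm:global}(i) and~\ref{thm:local}(ii).

Under \ref{ass:inf}, the continuous function $f$ is coercive, so a local minimum exists.
Moreover, by Theorems~\ref{thm:local}(i) and~\ref{thm:sign}(i), $\frac1t\log\rho_t$ has a negative limit almost surely on $\Ecal_\infty$.
As $\rho_t\to\infty$ on this event, it has probability zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:sign}}\label{sec:sign}

\subsection{Notations}

In this section $C$ and $\kappa$ depend only on $(d,\lambda,w)$, and subscripts $j$ or $1$ on vectors denote coordinates.
We abbreviate
\[
c:=c_m,\qquad\eta:=1/d_\sigma,\qquad D:=c/\eta\enspace.
\]
We will have $\bar c\le1\le\bar d$, so that $\eta\le c\le1$.
All one-step computations are made at the state $(m,\sigma)=(z,1)$, with $Y=Y_z$ and $\Gamma=\Gamma(Y)$.
Set
\[
\bar\gamma(z):=\frac{\E\abs Y^2}{d\abs w^2}-1\in[-1,C],\qquad\text{so that }\gamma=\eta\bar\gamma/2\enspace.
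\]
The letter $\xi$ stands for a random variable of the form $C(1+\abs\bU)^Ce^{C\eta\abs\bU^2}$, which may change from line to line.
Only finitely many occur, so $\E\xi\le C$ for all of them if $\bar c$ is small.
Taylor's formula gives
\begin{equation}\label{eq:Gamma}
\abs{\Gamma-1}+\abs{\Gamma^2-1}\le\eta\xi,\qquad\E\Gamma-1\ge\eta\bar\gamma/2,\qquad\E\Gamma^2-1\le\eta\bar\gamma+C\eta^2\enspace.
\end{equation}
Let $\Theta=Q(m)+K\sigma^2$, where $Q$ is a positive definite quadratic form and $K>0$.
Applying \eqref{eq:stat} to $\log(Q(z)+K)$ gives
\begin{equation}\label{eq:rate}
\E_\pi\Delta\log\Theta=-2\CR(q)\enspace.
\end{equation}

We also use a standard representation of weighted selection, see \cite{AAH12}.
Let $\varphi$ be a ranking function with null level sets, let $G$ be the distribution function of $F:=\varphi(U)$, and let $X:=G(F)$, which is uniform on $[0,1]$.
Conditioning on one sample shows that, for $k\in\{1,2\}$ and integrable $h$,
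\begin{equation}\label{eq:omega}
\E\sum_{i=1}^\mu w_i^kh(U^{i:\lambda})=\E[\omega_k(X)h(U)],\qquad
\omega_k(x):=\lambda\sum_{i=1}^\mu w_i^k\binom{\lambda-1}{i-1}x^{i-1}(1-x)^{\lambda-i}\enspace.
\end{equation}
The weights, completed by $\lambda-\mu$ zeros, are nonincreasing, and they are not all equal because of \eqref{eq:lin}.
The Bernstein polynomial $\omega_k$ therefore satisfies $\omega_k'<0$ on $(0,1)$.
When $\E h(U)=0$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\E[\omega_k(X)h(U)]=\int_0^1\abs{\omega_k'(x)}\,\E[h(U)\ind_{\{X\le x\}}]\,\dd x\enspace.
\end{equation}

\subsection{Norm models}

On an even convex function, either the mean moves towards the origin on average or the step size shrinks.
The next lemma makes this uniform in the function.
It relies on two facts.
A convolution of log-concave functions is log-concave \cite{Pre73}.
A log-concave probability density on $\R^d$ with covariance matrix $\Sigma$ is bounded by $C_d(\det\Sigma)^{-1/2}$, where $C_d$ depends only on $d$ \cite[Theorem 5.14]{LV07}.

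\begin{lemma}\label{lem:convex}
There are $\kappa_1,C_1>0$, depending only on $(d,\lambda,w)$, with the following property.
For every even convex $q$ with null level sets and every $z$, the quantity $J:=-z^\top\E Y$ satisfies
\[
J\ge0\qquad\text{and}\qquad\bar\gamma\le-\kappa_1+C_1J\enspace.
\]
\end{lemma}

\begin{proof}
Take $\varphi=q(z+\cdot)$.
For $x\in(0,1)$, the event $\{X\le x\}$ has the form $\{z+U\in\mathsf C_x\}$, where $\mathsf C_x$ is a sublevel set of $q$ and hence is symmetric and convex.
Let $\bar u_x$ and $\Sigma_x$ be the mean and the covariance matrix of $U$ given this event.

The function $V(y):=-\log\Prob(y+U\in\mathsf C_x)$ is even, smooth and convex.
Differentiating the Gaussian density gives $\nabla V(z)=-\bar u_x$ and $\nabla^2V(y)=I_d-\mathrm{Cov}(U\mid y+U\in\mathsf C_x)$.
Thus $0\preceq\nabla^2V\preceq I_d$ and $\Sigma_x\preceq I_d$.
As $\nabla V(0)=0$, we can write $-\bar u_x=Az$ with $A=\int_0^1\nabla^2V(sz)\,\dd s$, and so
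\[
-z^\top\bar u_x=z^\top Az\ge\abs{Az}^2=\abs{\bar u_x}^2\enspace.
\]
Put $\beta(x):=\E[U\ind_{\{X\le x\}}]=x\bar u_x$.
By \eqref{eq:omega} and \eqref{eq:layer},
\begin{equation}\label{eq:J}
J\ge\int_0^1\abs{\omega_1'(x)}\,x\abs{\bar u_x}^2\,\dd x\ge\int_0^1\abs{\omega_1'(x)}\,\abs{\beta(x)}^2\,\dd x\ge0\enspace.
\end{equation}

Since $\bar\gamma\le C$, it remains to prove that $\limsup\bar\gamma<0$ along any sequence of pairs $(q,z)$ with $J\to0$.
The Cauchy--Schwarz inequality gives $\abs{\beta(x)-\beta(x')}\le\abs{x-x'}^{1/2}$, and $\beta(0)=0$.
By \eqref{eq:J} and the Arzel\`a--Ascoli theorem, $\beta\to0$ uniformly along the sequence.

Let $W_i\in[0,1]$ be the weight received by the sample $U^i$.
By \eqref{eq:omega} and \eqref{eq:layer} with $h(u)=\abs u^2-d$,
\begin{equation}\label{eq:split}
d\abs w^2\bar\gamma=\int_0^1\abs{\omega_2'(x)}\,x\big(\Tr\Sigma_x-d+\abs{\bar u_x}^2\big)\,\dd x+\sum_{i\ne j}\E\big[W_iW_j(U^i)^\top U^j\big]\enspace.
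\end{equation}
Given all samples except $U^i$, the product $W_iW_j$ is a step function of $G(\varphi(U^i))$ with at most $\lambda$ pieces.
Each term of the last sum is therefore at most $2\lambda\,\E\abs U\sup\abs\beta$ in absolute value, and tends to zero.

In the integral, $\Tr\Sigma_x\le d$, $x\abs{\bar u_x}^2\le1$, and $\bar u_x\to0$ for each $x$.
The conditional law of $U$ given $\{X\le x\}$ is log-concave, and its density at $\bar u_x$ is at least $\kappa/x$ as soon as $\abs{\bar u_x}\le1$.
In that case $\det\Sigma_x\le Cx^2$.
Hence, for $x$ below some $x_0>0$ that depends only on $d$, the matrix $\Sigma_x$ has an eigenvalue at most $1/2$, and $\Tr\Sigma_x\le d-1/2$.
By Fatou's lemma, the upper limit of \eqref{eq:split} is at most $-\frac12\int_0^{x_0}\abs{\omega_2'(x)}\,x\,\dd x<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}(i)]
A norm model ranks the samples as the norm does, so Lemma~\ref{lem:convex} applies.
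Let $\Theta:=\abs m^2+(D/C_1)\sigma^2$.
By \eqref{eq:Gamma} and $\eta\le c$,
\[
\E\Delta\Theta\le-2cJ+Cc^2+\frac c{C_1}(\bar\gamma+C\eta)\le-\frac{\kappa_1}{C_1}c+Cc^2<0
\]
if $\bar c$ is small.
Since $\Delta\log\Theta\le\Delta\Theta/\Theta$, \eqref{eq:rate} gives $\CR(q)>0$.
\end{proof}

\subsection{One-step estimates on a saddle}

We turn to part (ii).
After a rotation and a multiplication by a positive constant, we may assume that
\[
H=\operatorname{diag}(h_1,\dots,h_d),\qquad\max_j\abs{h_j}=1,\qquad h_1=\min_jh_j=-\epsilon<0\enspace.
\]
Put $v:=Hz$ and $g:=\abs v$.
The samples are ranked by $\varphi(u)=v^\top u+q_H(u)$.
The first estimate below quantifies a sign property that, for $H\succ0$, is used in \cite{Gis26} and comes from \cite{Gis24}.
A related reflection argument appears in \cite{Gla21}.

\begin{lemma}\label{lem:saddle}
There are $R<\infty$ and $\epsilon_0\in(0,1)$, depending only on $(d,\lambda,w)$, such that:
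\begin{enumerate}
\item[(i)] $-v_j\,\E Y_j\ge\kappa v_j^2/(1+g)$ for every $j$;
\item[(ii)] $\bar\gamma\ge\kappa$ if $g\ge R$;
\item[(iii)] $\bar\gamma\le-\kappa$ if $g\le\epsilon_0$ and $\epsilon\le\epsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry we may assume $v_j>0$.
Changing the sign of $U_j$ turns $F$ into $F-2v_jU_j$.
Hence \eqref{eq:omega} gives
\[
-\E Y_j=\E\Big[U_j\ind_{\{U_j>0\}}\Big(\omega_1\big(G(F-2v_jU_j)\big)-\omega_1\big(G(F)\big)\Big)\Big]\enspace,
\]
and the integrand is nonnegative.
Consider the event
\[
\mathcal A:=\{U_j\ge1/4,\ \ 0.1\le G(F)\le0.9,\ \ \abs F\le10(g+d)\}\enspace.
\]
Since $\Prob(U_j\ge1/4)>0.4$ and $\E\abs F\le g+d$, we have $\Prob(\mathcal A)\ge0.1$.
Moreover $\omega_1(x)-\omega_1(y)\ge\kappa(y-x)$ whenever $0\le x\le y$ and $0.1\le y\le0.9$.
With $\tilde F$ an independent copy of $F$, we obtain
\[
-\E Y_j\ge\kappa\,\E\big[\ind_{\mathcal A}\big(G(F)-G(F-v_j/2)\big)\big]=\kappa\,\Prob\big(\mathcal A,\ F-v_j/2<\tilde F\le F\big)\enspace.
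\]
Cover the range of $F$ on $\mathcal A$ by $n\le C(1+g)/v_j$ disjoint half-open intervals $I_k$ of length $v_j/2$.
By exchangeability and the Cauchy--Schwarz inequality, the last probability is at least
\[
\frac12\sum_{k=1}^n\Prob(\mathcal A,\ F\in I_k)^2\ge\frac{\Prob(\mathcal A)^2}{2n}\ge\frac{\kappa v_j}{1+g}\enspace.
\]

(ii) From any sequence of pairs $(H,z)$ with $g\to\infty$ we can extract one along which $\varphi/g$ converges to a nonzero linear function.
By \eqref{eq:rank}, $\bar\gamma$ then tends to $2d_\sigma\glin$, which is positive and depends only on $(d,\lambda,w)$.

(iii) From any sequence with $g\to0$ and $\epsilon\to0$ we can extract one along which $\varphi\to q_{H_\infty}$, where $H_\infty\succeq0$ is nonzero.
This limit is even and convex with null level sets.
By \eqref{eq:rank} and Lemma~\ref{lem:convex} at $z=0$, the limit of $\bar\gamma$ is at most $-\kappa_1$.
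\end{proof}

We treat separately the cases where $D\epsilon$ is large and where it is bounded.

\subsection{Strong negative curvature}

When $D\epsilon$ is large, the first coordinate of $z$ grows faster than the step size can react.
The chain then spends most of its time in $\{g\ge R\}$, where the step size increases.

\begin{lemma}\label{lem:strong}
There is $D_0<\infty$, depending only on $(d,\lambda,w)$, such that $\CR(q_H)<0$ whenever $D\epsilon\ge D_0$.
\end{lemma}

\begin{proof}
Let $x:=\sqrt{\epsilon/c}\,z_1$ and $y:=\sqrt{c\epsilon}\,Y_1$, so that $x^+=(x+y)/\Gamma$.
For $M\ge1$, let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(s)=\min(s,1,M/s)$ for $s>0$.
Since $0\le s\psi'(s)\le M$,
\[
\abs{\psi(x^+)-\psi(x+y)}\le M\abs{\log\Gamma}\enspace.
\]
Since $\psi''=1$ on $(-1,1)$ and $\psi''\ge-1/M$ almost everywhere,
\[
\psi(x+y)-\psi(x)\ge\psi'(x)y+\frac{y^2}2\ind_{\{\abs x\le1/2,\ \abs y\le1/2\}}-\frac{y^2}{2M}\enspace.
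\]
By Lemma~\ref{lem:saddle}(i), $\psi'(x)\E y\ge\kappa c\epsilon\,x\psi'(x)/(1+g)\ge0$, and $x\psi'(x)\ge1/4$ for $\abs x>1/2$.
By \eqref{eq:step} and $c\epsilon\le1$, we also have $\E[y^2\ind_{\{\abs y\le1/2\}}]\ge\kappa c\epsilon$.
Altogether,
\[
\E[\psi(x^+)-\psi(x)]\ge c\epsilon\big(\kappa\ind_{\{g<R\}}-C/M\big)-CM\eta\enspace.
\]
The left side has $\pi$-integral zero by \eqref{eq:stat}.
Hence $\pi(g<R)\le C/M+CM/D_0$, which is as small as we wish if we choose $M$ and then $D_0$ large.
By Lemma~\ref{lem:saddle}(ii), $\pi(\bar\gamma)\ge\kappa-(1+\kappa)\pi(g<R)>0$.
\end{proof}

\subsection{Weak negative curvature}

When $D\epsilon$ is bounded, the changes of the step size can no longer be treated as an error.
On the other hand, $H$ is then close to a positive semidefinite matrix, which provides a function with negative drift.

\begin{lemma}\label{lem:Phi}
There is $k\in(0,1]$, depending only on $(d,\lambda,w)$, such that, if $\bar c$ is small and $\epsilon\le\epsilon_0$, the function $\Phi:=m^\top Hm+kD\sigma^2$ satisfies
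\[
\E\Delta\Phi\le-\kappa c(1+g)\qquad\text{and}\qquad\abs{\Delta\Phi}\le c(1+g)\xi\enspace.
\]
\end{lemma}

\begin{proof}
We have $\Delta\Phi=2cv^\top Y+c^2Y^\top HY+kD(\Gamma^2-1)$, so the second bound follows from \eqref{eq:Gamma}.
By Lemma~\ref{lem:saddle}(i) and \eqref{eq:Gamma},
\[
\E\Delta\Phi\le c\Big(-\frac{\kappa g^2}{1+g}+k\bar\gamma+Cc\Big)\enspace.
\]
For $g\ge\epsilon_0$, the first term in the bracket is at most $-\kappa(1+g)$, and it absorbs the second if $k$ is small.
Fix such a $k$.
For $g\le\epsilon_0$, the second term is at most $-\kappa$ by Lemma~\ref{lem:saddle}(iii).
In both cases the third term is absorbed if $\bar c$ is small.
\end{proof}

This drift does not suffice, since $\Phi$ takes both signs and could still tend to zero.
We add to $\Phi$ a large multiple of the squared norm of the unstable coordinates, and show that the logarithm of the sum increases on average.

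\begin{proof}[Proof of Theorem~\ref{thm:sign}(ii)]
Take $\bar d:=\max(1/k,D_0/\epsilon_0)$.
By Lemma~\ref{lem:strong} we may assume $D\epsilon<D_0$.
Then $\epsilon\le\epsilon_0$ and $kD\ge1$.
Let $b:=c^{-4/5}$, with $\bar c$ so small that $b\ge2$, and note that $bc=c^{1/5}\le1$.
Define the following functions, which are homogeneous of degree two in $(m,\sigma)$:
\[
N:=\sum_{j:\,h_j<0}m_j^2,\qquad S:=\sigma(\sigma+\abs{Hm}),\qquad\Theta:=\Phi+bN\enspace.
\]

\emph{Preliminary bounds.}
We have $\Theta=Q(m)+kD\sigma^2$, where $Q$ is diagonal, with coefficient $h_j$ if $h_j>0$ and $b+h_j\in[b/2,b]$ otherwise.
Each coefficient is at least $h_j^2$.
At the state $(z,1)$ we therefore have $S=1+g$ and
\begin{equation}\label{eq:size}
S^2\le2\Theta,\qquad bN\le2\Theta,\qquad\Phi\ge-\epsilon N,\qquad\abs\Phi\le\Theta\enspace.
\end{equation}
Next, $\Delta N=\sum_{j:\,h_j<0}(2cz_jY_j+c^2Y_j^2)$.
For these indices $z_j\E Y_j\ge0$ by Lemma~\ref{lem:saddle}(i), and $\E Y_j^2\ge\kappa$ by \eqref{eq:step}.
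Thus
\begin{equation}\label{eq:N}
A:=\E\Delta N\ge\kappa c^2,\qquad\abs{\Delta N}\le c(\sqrt N+c)\xi\enspace.
\end{equation}
With Lemma~\ref{lem:Phi} and \eqref{eq:size}, this gives the first two inequalities of
\begin{equation}\label{eq:Theta}
\abs{\Delta\Theta}\le c(S+b\sqrt N)\xi,\qquad\abs{\Delta\Theta}\le c\sqrt{b\Theta}\,\xi,\qquad\frac1{\Theta^+}\le\frac\xi\Theta\enspace.
\end{equation}
The third follows from $Q(z)\le2Q(z+cY)+2bc^2\abs Y^2$, $\Gamma^2\ge1/e$ and $kD\ge1$.
The ratios $1/\Theta$, $S/\Theta$, $N/\Theta$ and $A/\Theta$, evaluated at $(z,1)$, are bounded functions of $z$.
Moreover $S/\Theta$ and $N/\Theta$ are homogeneous of degree zero, so \eqref{eq:stat} applies to them.

\emph{Step 1: the drift of $\log\Theta$.}
From $\log s\ge1-1/s$ and \eqref{eq:Theta},
\[
\Delta\log\Theta\ge\frac{\Delta\Theta}\Theta-\frac{(\Delta\Theta)^2}{\Theta\Theta^+}\ge\frac{b\Delta N-cS\xi-bc^2\xi}\Theta\enspace.
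\]
Since $bc^2\le cS$, \eqref{eq:rate} gives
\begin{equation}\label{eq:one}
-2\CR(q_H)\ge b\,\pi(A/\Theta)-Cc\,\pi(S/\Theta)\enspace.
\end{equation}
The next two steps show that the first term dominates.

\emph{Step 2: the drift of $S/\Theta$.}
We have $S^+=\Gamma(\Gamma+\abs{v+cHY})$, so $\abs{S^+-\Gamma S}\le c\xi$ and $S^+\le S\xi$.
By Lemma~\ref{lem:saddle}(ii), $S\bar\gamma\ge\kappa S-C$.
Hence \eqref{eq:Gamma} gives $\E\Delta S\ge\kappa\eta S-Cc$.
By \eqref{eq:size} and \eqref{eq:Theta},
\[
\Delta\Big(\frac S\Theta\Big)=\frac{\Delta S}\Theta-\frac{S^+\Delta\Theta}{\Theta\Theta^+}\ge\frac{\Delta S-c\sqrt b\,\xi}\Theta\enspace.
\]
Taking $\E_\pi$ and dividing by $\eta$, we get
\begin{equation}\label{eq:two}
\pi(S/\Theta)\le CD\sqrt b\ \pi(1/\Theta)\enspace.
\end{equation}

\emph{Step 3: the drift of $N/\Theta$.}
Put $L:=\Phi\Delta N-N\Delta\Phi$ and $B:=c^2\abs\Phi+cNS$.
A direct computation gives
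\begin{equation}\label{eq:ratio}
\Theta^2\,\Delta\Big(\frac N\Theta\Big)=L\,\frac\Theta{\Theta^+}=L-\frac{L\,\Delta\Theta}{\Theta^+}\enspace.
\end{equation}
By \eqref{eq:size}, $\Phi\ge\abs\Phi-2\epsilon N$.
Lemma~\ref{lem:Phi} and \eqref{eq:N} then give
\[
\E L\ge\kappa B-2\epsilon NA,\qquad\abs L\le\big(B+c\abs\Phi\sqrt N\big)\xi\enspace.
\]
To bound the last term of \eqref{eq:ratio}, we combine $B$ with the second inequality of \eqref{eq:Theta}, and $c\abs\Phi\sqrt N$ with the first.
Since $\Theta\ge1$,
\[
\frac{\abs{L\,\Delta\Theta}}{\Theta^+}\le\Big(c\sqrt b\,B+\frac{bc^2N\abs\Phi}\Theta+\frac{c^2\abs\Phi S\sqrt N}\Theta\Big)\xi\enspace.
\]
The first term in the bracket is $c^{3/5}B$.
The second is at most $bc\cdot cNS\le c^{1/5}B$.
Since $\abs\Phi S\le2\Theta^2$, the third is
\[
\sqrt{c^2\abs\Phi}\ \sqrt{cNS}\ \frac{\sqrt{c\abs\Phi S}}\Theta\le\sqrt c\,B\enspace.
\]
The expectation of the error is thus at most $Cc^{1/5}B$, which is absorbed by $\kappa B$ if $\bar c$ is small.
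Finally, $bc\le1$ gives $B\ge c^2(\Phi+bN)=c^2\Theta$, and $N\le2\Theta/b$.
Therefore
\[
\E\Delta\Big(\frac N\Theta\Big)\ge\frac{\kappa c^2}\Theta-\frac{4\epsilon}b\,\frac A\Theta\enspace,
\]
and \eqref{eq:stat} yields
\begin{equation}\label{eq:three}
\pi(1/\Theta)\le\frac{C\epsilon}{bc^2}\,\pi(A/\Theta)\enspace.
\end{equation}

\emph{Conclusion.}
By \eqref{eq:two}, \eqref{eq:three} and $D\epsilon<D_0$,
\[
c\,\pi(S/\Theta)\le\frac{CD\epsilon}{c\sqrt b}\,\pi(A/\Theta)\le CD_0c^{1/5}\,b\,\pi(A/\Theta)\enspace.
\]
Inserting this in \eqref{eq:one} gives
\[
-2\CR(q_H)\ge\big(1-CD_0c^{1/5}\big)\,b\,\pi(A/\Theta)\enspace.
\]
As $A>0$, the right side is positive if $\bar c$ is small.
Each restriction placed on $\bar c$ and $\bar d$ in this section involves only $(d,\lambda,w)$, which completes the proof.
\end{proof}

\end{document}
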